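\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{\bf A Theta Function Law for Smoothed Low-Tubal-Rank Completion from Finitely Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The traffic recovery model of Ling, Yu, Qi and Xu bounds the tubal rank of a tensor by $r$ and penalizes first differences along its two time modes. We ask how its global minimum depends on $r$. We place fixed data at well separated interior points of an $m\times m$ time grid, take the ridge weight proportional to $m^{-2}$, and let $m,r\to\infty$. If the zero-filled data have tubal rank one, the minimum is asymptotic to an explicit constant times $\vartheta(m^{-1/r})^2/r$, where $\vartheta$ is Jacobi's theta function. If in addition $r/\log m$ has a finite positive limit, the frequencies used by every minimizer are asymptotically geometric. For arbitrary data, the minimum is given, within the sharp factor $\vartheta(e^{-\pi})^2=1.180\ldots$, by a convex program that passes from the nuclear norm to the Frobenius norm as $r/\log m$ grows. We also find the exact limiting relative energy error of the best rank-$r$ approximation to the Green function of the grid.
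\end{abstract}

\section{Introduction}

Traffic measurements on a network can be stored in a tensor indexed by time of day, day, and origin-destination pair. Two kinds of prior knowledge help to fill in its missing entries: the data are nearly of low rank, and they vary slowly in time. Roughan et al.\ \cite{RZWQ} combined the two for matrices. Using the t-product \cite{KM}, Ling et al.\ \cite{LYQX} proposed to minimize
\begin{equation}\label{model}
f_0(\mathcal Z,\mathcal W)=\frac12\sum_{k=1}^{m_3}\Big(\|Z_k-W_k\|_F^2+\mu\|W_k\|_F^2+\rho_1\|HZ_k\|_F^2+\rho_2\|W_kK^\top\|_F^2\Big).
\end{equation}
Here $\mathcal Z=\mathcal X*\mathcal Y$ has tubal rank at most $r$, the tensor $\mathcal W$ matches the observations, $Z_k,W_k$ are frontal slices, and $H,K$ are first difference matrices.

Because time is folded into two modes, $H$ and $K$ together produce a two-dimensional Dirichlet energy. Such an energy interpolates isolated observations by spikes, a degeneracy familiar from semi-supervised learning \cite{NSZ}. On an $m\times m$ grid the cheapest spike is a multiple of the Green function, and its cost has order $1/\log m$. A rank bound restricts the shapes a spike can take. How much does it raise the cost, and at what rank does it cease to matter?

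The closest earlier work concerns the Sylvester equation, which the Green function solves. Zolotarev numbers give upper bounds for low-rank approximation of its solutions \cite{BT,DKS}, and geometric grids are a standard device in the related rational approximation of the square root \cite{IDK}. Low-rank minimization of the energy norm was developed in \cite{VV}. Its connections with locally $\mathcal H_2$-optimal model reduction and the ADI iteration are studied in \cite{BB,FG}. Existence of best low-rank approximations in $H^1$ is treated in \cite{AN}. These results provide upper bounds, optimality conditions and existence. To our knowledge, the exact asymptotic value of the global optimum was not known, even for one observation.

In this paper we fix the data $\mathcal G$, place them at well separated interior points, put $\mu=\mu_0/m^2$, and let $m,r\to\infty$ at any relative rate. Write $\vartheta(q)=\sum_{j\in\mathbb Z}q^{j^2}$.

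\begin{itemize}
\item If the zero-filled tensor $\mathcal G$ has tubal rank one, for instance if all observations come from one day, then
\[
\min f_0=(1+o(1))\,\sqrt{\rho_1\rho_2}\;\|\mathcal G\|_F^2\;\frac{\vartheta(m^{-1/r})^2}{r}.
\]
Theorem \ref{exact} also covers data whose nonzero Fourier slices have $d$ equal nonzero singular values.
\item For arbitrary data, an explicit convex program gives $\min f_0$ within the sharp asymptotic factor $1.180\ldots$. It is asymptotically exact when $r/\log m$ tends to $0$ or $\infty$ (Theorem \ref{general}).
\item For data of tubal rank one and $r/\log m\to\theta\in(0,\infty)$, the Ritz values of every minimizer are asymptotically geometric, in each Fourier slice that carries data (Theorem \ref{crystal}).
\item If $r/\log m\to\theta\in(0,\infty)$, the least squared relative energy error of a rank-$r$ approximation to the Green function tends to $1-\vartheta(e^{-\pi^2\theta})^{-2}$ (Theorem \ref{green}).
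\end{itemize}

The main step is a lower bound valid for all matrices of rank $r$. We attach to such a matrix $r$ weighted points on a logarithmic frequency axis, interacting through the potential $\sech$. The method of Cohn and Kumar \cite{CK} then shows that equal spacing is optimal. The matching upper bound uses an ADI approximant with geometric shifts.

Section 2 collects the tools, and Section 3 states and reformulates the model. Section 4 proves the two bounds. Section 5 derives the theorems, and Section 6 concludes.

\section{Notation and preliminaries}

\subsection{Notations}

We write $[m]=\{1,\dots,m\}$, $I_m$ for the identity matrix, and $Z_{IJ}$ for the submatrix with rows $I$ and columns $J$. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. Restrictions and matrix multiplications act on tensors slice by slice.

The Fourier slices of a real tensor $\mathcal Z$ are $\tilde Z_k=\sum_{l}e^{2\pi{\bf i}(k-1)(l-1)/m_3}Z_l$. They satisfy $\|\mathcal Z\|_F^2=m_3^{-1}\sum_k\|\tilde Z_k\|_F^2$. A family of slices comes from a real tensor exactly when $\tilde Z_1$ is real and $\tilde Z_k=\overline{\tilde Z_{m_3-k+2}}$ for $k>1$. The tubal rank is $\max_k\rank\tilde Z_k$. The t-products $\mathcal X*\mathcal Y$ of inner dimension $r$ are exactly the tensors of tubal rank at most $r$ \cite{KM,LYQX}.

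\subsection{The theta function and a family of norms}

For $a>0$ let $s(a)=\sum_{j\in\mathbb Z}\sech(ja)$, which decreases to $1$ as $a\to\infty$. Two classical identities of Jacobi \cite{WW} are
\[
s(a)=\vartheta(e^{-a})^2,\qquad s(a)=\frac{\pi}{a}\,s(\pi^2/a).
\]
For $u,v>0$ define
\begin{equation}\label{Theta}
\Theta(u,v)=\frac{u}{s(v/u)}=\frac{v}{\pi\,s(\pi^2u/v)}.
\end{equation}
The two forms show that $\Theta$ is homogeneous of degree one, increases in each variable, and satisfies
\begin{equation}\label{Thetabd}
\frac{\min\{u,v/\pi\}}{s(\pi)}\le\Theta(u,v)\le\min\{u,v/\pi\}.
\end{equation}

For $\kappa>0$ and $M\in\mathbb C^{p\times p}$ with singular values $\sigma_i$, put
\[
\|M\|_{(\kappa)}^2=\inf\Big\{\sum_{i=1}^p\sigma_i^2/t_i:\ 0<t_i\le1,\ \sum_it_i\le\kappa\Big\}.
\]
For integer $\kappa$ this is the spectral $\kappa$-support norm \cite{MPS}. For every $\kappa$, the minimax theorem and von Neumann's trace inequality show that it is the dual of the norm whose square is
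\begin{equation}\label{dual}
\sup_t\sum_it_i\nu_i^2=\sum_{d=1}^p(\nu_d^2-\nu_{d+1}^2)\min\{\kappa,d\}.
\end{equation}
Here $\nu_1\ge\dots\ge\nu_p$ are the singular values of the argument and $\nu_{p+1}=0$. We have $\|M\|_{(\kappa)}^2=\|M\|_*^2/\kappa$ for $\kappa\le1$, and $\|M\|_{(\kappa)}=\|M\|_F$ for $\kappa\ge p$. In all cases
\begin{equation}\label{equiv}
\|M\|_F^2\le\min\{1,\kappa\}\,\|M\|_{(\kappa)}^2\le p\|M\|_F^2 .
\end{equation}

\subsection{Energy of weighted points on a circle}

The product formula for $\cosh$ gives
\begin{equation}\label{mix}
\sech x=\mathbb E\,e^{-\tau x^2},\qquad \tau=\sum_{j\ge1}\frac{e_j}{\pi^2(j-1/2)^2},
\end{equation}
where the $e_j$ are independent standard exponential variables. The law of $\tau$ has no atoms.

For scalars of equal modulus, the next lemma expresses the universal optimality of regular polygons \cite{CK}. We follow the Hermite interpolation argument of that paper and carry vector weights through it.

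\begin{lemma}\label{circle}
Let $\varphi(x)$ be $\sech x$ or $e^{-tx^2}$ with $t>0$. For $T>0$ put $\varphi_T(x)=\sum_{j\in\mathbb Z}\varphi(x+jT)$. Let $x_1,\dots,x_n\in\mathbb R$, $z_1,\dots,z_n\in\mathbb C^d$ and $w=\sum_j\|z_j\|^2$. If $N\ge3$ is odd and $dN\ge n$, then
\[
\sum_{j,l}|z_j^*z_l|^2\,\varphi_T(x_j-x_l)\ \ge\ \frac{w^2}{dN}\sum_{j\in\mathbb Z}\varphi(jT/N).
\]
\end{lemma}

\begin{proof}
By (\ref{mix}) it suffices to treat a Gaussian. Poisson summation and the triple product formula give $\varphi_T(x)=\psi(\cos(2\pi x/T))$, where
\[
\psi(y)=c\prod_{j\ge1}\big(1+2q^{2j-1}y+q^{4j-2}\big),\qquad c>0,\quad 0<q<1 .
\]
This is a power series in $1+y$ with nonnegative coefficients. Hence all derivatives of $\psi$ are nonnegative on $[-1,1]$.

Put $y_i=-\cos((2i-1)\pi/N)$ for $1\le i\le(N-1)/2$. These are the numbers $\cos(2\pi j/N)$, $0<j<N$, in increasing order. Let $g$ be the polynomial of degree at most $N-2$ that matches $\psi$ and $\psi'$ at every $y_i$. The remainder formula gives $g\le\psi$ on $[-1,1]$.

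In Newton's form, $g$ is a nonnegative combination of the polynomials $h_i^2$ and $h_ih_{i+1}$, where $h_i(y)=\prod_{j\le i}(y-y_j)$. For $\zeta=e^{{\bf i}\phi}$, the Gaussian binomial theorem gives
\[
(2\zeta)^ih_i(\cos\phi)=\prod_{j=1-i}^{i}\big(\zeta+e^{{\bf i}\pi(2j-1)/N}\big)
=\sum_{k=0}^{2i}\zeta^{2i-k}\prod_{l=1}^k\frac{\sin((2i-l+1)\pi/N)}{\sin(l\pi/N)} .
\]
These coefficients are positive because $2i<N$. Therefore $g(\cos\phi)=\sum_{|k|<N}b_ke^{{\bf i}k\phi}$ with all $b_k\ge0$.

Write $\psi=g+(\psi-g)$, and keep only the terms $j=l$ in the second part. The sum in the lemma is then at least
\begin{multline*}
\sum_kb_k\Big\|\sum_je^{2\pi{\bf i}kx_j/T}z_jz_j^*\Big\|_F^2+(\psi(1)-g(1))\sum_j\|z_j\|^4\\
\ge\frac{w^2}{dN}\big(Nb_0+\psi(1)-g(1)\big),
\end{multline*}
where we kept $k=0$ and used the Cauchy--Schwarz inequality twice. Since $Nb_0=\sum_{j=0}^{N-1}g(\cos(2\pi j/N))$, the last bracket equals $\sum_{j=0}^{N-1}\varphi_T(jT/N)=\sum_{j\in\mathbb Z}\varphi(jT/N)$.
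\end{proof}

\section{The model on a fine grid and its reformulation}

\subsection{Model}\label{setting}

The following assumptions hold in the rest of the paper. Fix integers $p,m_3\ge1$, numbers $\rho_1,\rho_2,\mu_0,\delta>0$, and a set $\Omega\subseteq[p]\times[p]\times[m_3]$. Fix a nonzero tensor $\mathcal G\in\mathbb R^{p\times p\times m_3}$ vanishing outside $\Omega$.

For each large $m$, let $I=\{i_1<\dots<i_p\}$ and $J=\{j_1<\dots<j_p\}$ be subsets of $[m]$. The points of each set are at distance at least $\delta m$ from one another and from $1$ and $m$. Let $H=K$ be the $(m-1)\times m$ matrix with $(Hu)_i=u_i-u_{i+1}$. Let $\mu=\mu_0/m^2$, so that the ridge term is a fixed multiple of the mean square of $\mathcal W$. We study
\begin{equation}\label{problem}
f_{0*}=\min\big\{f_0(\mathcal Z,\mathcal W):\ \max_k\rank\tilde Z_k\le r,\ \ P_\Omega(\mathcal W_{IJ})=\mathcal G\big\}
\end{equation}
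over $\mathcal Z,\mathcal W\in\mathbb R^{m\times m\times m_3}$, where $P_\Omega$ sets the entries outside $\Omega$ to zero. The minimum exists because $f_0$ is coercive and the feasible set is closed.

We let $m\to\infty$ and $r=r_m\to\infty$ with $r\le m$, and write
\[
\ell=\log m,\qquad \rho=\sqrt{\rho_1\rho_2},\qquad \kappa=\pi r/\ell .
\]
Implied constants may depend on the fixed quantities.

\subsection{Reformulation of the model}

Let $L=H^\top H$ and $S=((1+\mu)I_m+\rho_2L)^{-1}$. For $Z\in\mathbb C^{m\times m}$ consider an energy and a sampling map of the form
\[
E(Z)=\tr(Z^*A_1Z)+\tr(ZA_2Z^*),\qquad \Lambda(Z)=B_1^\top ZB_2 .
\]
We take $B_1=(I_m)_{[m]I}$ and use two choices for the other matrices:
\[
\begin{array}{llll}
{\rm(a)}&A_1=\rho_1L+\mu I_m,&A_2=\rho_2L,&B_2=(I_m)_{[m]J};\\[3pt]
{\rm(b)}&A_1=\rho_1L+\frac{\mu}{1+\mu}I_m,&A_2=\frac1{1+\mu}I_m-S,&B_2=S_{[m]J}.
\end{array}
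\]
In case (a), $\Lambda(Z)=Z_{IJ}$ and $E$ is the discrete $H^1$ energy
\[
D(Z)=\mu\|Z\|_F^2+\rho_1\|HZ\|_F^2+\rho_2\|ZH^\top\|_F^2 .
\]
Note that $2f_0(\mathcal Z,\mathcal Z)=m_3^{-1}\sum_kD(\tilde Z_k)$.

Case (b) arises by completing the square in $W$:
\[
\|Z-W\|_F^2+\mu\|W\|_F^2+\rho_2\|WH^\top\|_F^2=\|(W-ZS)S^{-1/2}\|_F^2+\tr(Z(I_m-S)Z^*).
\]
Since $S\preceq I_m$, it follows that, with $E$ and $\Lambda$ as in (b),
\begin{equation}\label{split}
2f_0(\mathcal Z,\mathcal W)\ \ge\ \|\mathcal W_{IJ}-\Lambda(\mathcal Z)\|_F^2+\frac1{m_3}\sum_kE(\tilde Z_k).
\end{equation}

\begin{proposition}\label{resolvent}
There is a constant $c_0$ such that, in both cases and for large $m$, we have $c_0^{-1}m^{-2}I_m\preceq A_1\preceq c_0I_m$ and
\begin{equation}\label{res}
\|B_i^\top u\|^2\le\Big(\frac1{2\sqrt{\rho_i}\,\xi}+\frac{c_0}{m\xi^2}\Big)\,u^*(A_i+\xi^2I_m)u
\end{equation}
for $i=1,2$, all $\xi>0$ and all $u\in\mathbb C^m$.
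\end{proposition}

\begin{proof}
The first claim follows from $0\preceq L\preceq4I_m$.

Let $h=\lfloor\delta m/3\rfloor$. For $i\in I$ and $0<|j-i|\le h$, bound $|u_i|^2$ by $|u_j|^2$ plus the variation of $|u|^2$ between $i$ and $j$. Average over $j$. Each edge is then counted with weight at most $1/2$. The windows around different points of $I$ are disjoint, so
\[
\sum_{i\in I}|u_i|^2\le\frac{\|u\|^2}{2h}+\frac12\sum_j\big||u_j|^2-|u_{j+1}|^2\big|\le\frac{\|u\|^2}{2h}+\|u\|\,\|Hu\| .
\]
The same holds for $J$.

For $B_2$ in case (b), apply this to $Su$. We have $\|Su\|\le\|u\|$ and $\rho_2\|HSu\|^2\le u^*A_2u$, because $A_2=\rho_2LS/(1+\mu)\succeq\rho_2LS^2$. In every case, therefore,
\[
\|B_i^\top u\|^2\le\rho_i^{-1/2}\|u\|(u^*A_iu)^{1/2}+c_0\|u\|^2/m .
\]
Finally, $u^*(A_i+\xi^2I_m)u$ is at least $2\xi\|u\|(u^*A_iu)^{1/2}$ and at least $\xi^2\|u\|^2$.
\end{proof}

\section{Energy of a low-rank matrix with prescribed samples}

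\subsection{The lower bound}

This subsection applies to both (a) and (b). Let $Z$ have rank $n\le r$. Choose an orthonormal basis $u_1,\dots,u_n$ of its column space such that $u_j^*A_1u_l=\xi_j^2$ for $j=l$ and $0$ otherwise, with $0<\xi_1\le\dots\le\xi_n$. The numbers $\xi_j^2$ are the Ritz values of $A_1$ on that space. Put
\begin{equation}\label{points}
x_j=\log\xi_j,\qquad z_j=\rho_1^{1/4}\xi_j^{-1/2}B_1^\top u_j\in\mathbb C^p .
\end{equation}
By Proposition \ref{resolvent}, the points $x_j$ lie in an interval of length $\ell+O(1)$.

\begin{proposition}\label{packing}
The following estimates hold uniformly in $Z$, $F$ and $\Pi$.

(1) For every $F\in\mathbb C^{p\times p}$,
\begin{equation}\label{load}
|\langle\Lambda(Z),F\rangle|^2\le\frac{E(Z)}{2\rho}\Big(\sum_j\|F^*z_j\|^2+O(\|F\|_2^2)\Big).
\end{equation}

(2) Let $\Pi$ be an orthogonal projection of rank $d\ge1$ on $\mathbb C^p$, and let $w=\sum_j\|\Pi z_j\|^2$. Then
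\begin{equation}\label{pair}
\sum_{j,l}|z_j^*\Pi z_l|^2\sech(x_j-x_l)\le w+O(1),
\end{equation}
and $w\le(1+o(1))\,\Theta(r,d\ell)$.
\end{proposition}

\begin{proof}
Restrict (\ref{res}) with $i=1$ to the column space of $Z$. It bounds the spectral norm of the matrix with columns $B_1^\top u_j/(\xi_j^2+\xi^2)^{1/2}$. Multiply the resulting matrix inequality by $2\sqrt{\rho_1}\,\xi$ and use $2\xi\xi_j/(\xi_j^2+\xi^2)=\sech(x_j-\log\xi)$. This gives
\begin{equation}\label{pack}
\sum_jz_jz_j^*\sech(x_j-\log\xi)\preceq\Big(1+\frac{2c_0\sqrt{\rho_1}}{m\xi}\Big)I_p\qquad(\xi>0).
\end{equation}
Take the trace at $\xi=1/m$. Since $m\xi_j\ge c_0^{-1/2}$, we obtain
\begin{equation}\label{low}
\sum_j\frac{\|z_j\|^2}{m\xi_j}=O(1).
\end{equation}

(1) Write $Z=\sum_ju_jv_j^*$. Then
\[
E(Z)=\sum_jv_j^*(A_2+\xi_j^2I_m)v_j,\qquad
\langle\Lambda(Z),F\rangle=\sum_j(B_2^\top v_j)^*F^*B_1^\top u_j .
\]
Apply (\ref{res}) to $v_j$ with $i=2$ and $\xi=\xi_j$. The Cauchy--Schwarz inequality gives
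\[
|\langle\Lambda(Z),F\rangle|^2\le E(Z)\sum_j\|F^*z_j\|^2\Big(\frac1{2\rho}+\frac{c_0}{\sqrt{\rho_1}\,m\xi_j}\Big),
\]
and (\ref{low}) yields (\ref{load}).

(2) Take $\xi=\xi_l$ in (\ref{pack}), evaluate both quadratic forms at $\Pi z_l$, and sum over $l$. Together with (\ref{low}), this proves (\ref{pair}).

Now apply Lemma \ref{circle} to the vectors $\Pi z_j$, with $\varphi=\sech$, $T=\ell+\sqrt\ell$, and $N$ the least odd integer with $N\ge r/d$. For $|x|\le\ell+O(1)$ we have $\varphi_T(x)-\varphi(x)=O(e^{-\sqrt\ell})$. The left side of (\ref{pair}) is thus at least
\[
\frac{w^2}{\Theta(dN,dT)}-O(e^{-\sqrt\ell})\,w^2=(1-o(1))\frac{w^2}{\Theta(r,d\ell)} .
\]
Here we used $dN\sim r$ and $T\sim\ell$, the monotonicity and homogeneity of $\Theta$, and $\Theta(r,d\ell)=O(\ell)$. Since $\Theta(r,d\ell)\to\infty$ by (\ref{Thetabd}), comparison with (\ref{pair}) gives the bound on $w$.
\end{proof}

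\begin{proposition}\label{lower}
Uniformly over $Z$ of rank at most $r$ and $F$ with singular values $\nu_1\ge\dots\ge\nu_p$,
\begin{equation}\label{layers}
|\langle\Lambda(Z),F\rangle|^2\le(1+o(1))\frac{E(Z)}{2\rho}\sum_{d=1}^p(\nu_d^2-\nu_{d+1}^2)\,\Theta(r,d\ell).
\end{equation}
Consequently,
\begin{equation}\label{kbound}
E(Z)\ge(1-o(1))\frac{2\pi\rho}{\ell}\,\|\Lambda(Z)\|_{(\kappa)}^2 .
\end{equation}
\end{proposition}

\begin{proof}
Write $FF^*=\sum_d(\nu_d^2-\nu_{d+1}^2)\Pi_d$, where $\Pi_d$ is an orthogonal projection of rank $d$, and apply both parts of Proposition \ref{packing}. The error $O(\nu_1^2)$ is absorbed, because the sum in (\ref{layers}) is at least $\nu_1^2\Theta(r,\ell)$. By (\ref{Thetabd}), $\Theta(r,d\ell)\le(\ell/\pi)\min\{\kappa,d\}$. So (\ref{kbound}) follows from the duality (\ref{dual}).
\end{proof}

\subsection{The upper bound}

The function in the next lemma is the ADI approximant to the Green function of the plane, written in skeleton form. The factorization of its residual is standard; compare \cite{DKS}.

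\begin{lemma}\label{adi}
Let $\xi_j=\xi_0e^{ja}$ for $j\in[n]$, where $\xi_0,a>0$. Let $C=(\sech(a(j-l)))_{j,l\in[n]}$. Then $C$ is positive definite, and $\|C^{-1}\|_2$ is bounded uniformly when $a$ is bounded away from $0$. The function
\[
U(x,y)=\frac12\sum_{j,l}(C^{-1})_{jl}\,e^{-\xi_j|x|}e^{-\xi_l|y|}
\]
satisfies $U(0,0)\ge n/(2s(a))$ and $\int_{\mathbb R^2}|\nabla U|^2\le U(0,0)$.
\end{lemma}

\begin{proof}
By Poisson summation, the Toeplitz symbol of $C$ is
\[
\sum_j\sech(aj)e^{{\bf i}j\phi}=\frac\pi a\sum_j\sech\frac{\pi(\phi+2\pi j)}{2a}.
\]
It is positive and continuous, and tends uniformly to $1$ as $a\to\infty$. This proves the claims about $C$. For the all-ones vector ${\bf 1}$,
\[
2U(0,0)={\bf 1}^\top C^{-1}{\bf 1}\ge\frac{n^2}{{\bf 1}^\top C{\bf 1}}\ge\frac n{s(a)} .
\]

Let $Y=C^{-1}/2$, $\Xi={\rm diag}(\xi_j)$ and $c=C^{-1}\Xi{\bf 1}$. Since $C_{jl}=2\xi_j\xi_l/(\xi_j^2+\xi_l^2)$, we have $\Xi^2C+C\Xi^2=2\Xi{\bf 1}{\bf 1}^\top\Xi$. Hence $\Xi^2Y+Y\Xi^2=cc^\top$.

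The functions $\chi_j(x)=e^{-\xi_j|x|}$ satisfy $-\chi_j''=2\xi_j\delta_0-\xi_j^2\chi_j$, where $\delta_0$ is the Dirac mass. With $\chi=\sum_jc_j\chi_j$ we obtain
\[
-\Delta U=\delta_0\otimes\chi+\chi\otimes\delta_0-\chi\otimes\chi
=\delta_0\otimes\delta_0-(\delta_0-\chi)\otimes(\delta_0-\chi).
\]
Test this against $U$, which requires only one-dimensional integrations by parts. The result is $\int|\nabla U|^2=U(0,0)-b^\top Yb$, where $b_j=1-\int\chi\chi_j$. As $Y$ is positive definite, the lemma follows.
\end{proof}

\begin{proposition}\label{upper}
Let $M\in\mathbb C^{p\times p}$ have singular values $\sigma_l$, and let $r_1,\dots,r_p$ be positive reals with $\sum_lr_l\le r$. For large $m$ there is a matrix $Z$ of rank at most $r$, real if $M$ is real, such that
\[
\|Z_{IJ}-M\|_F\le\frac{\|M\|_F}m,\qquad D(Z)\le(2\rho+o(1))\sum_l\frac{\sigma_l^2}{\Theta(r_l,\ell)} .
\]
The estimates are uniform in $M$ and the $r_l$.
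\end{proposition}

\begin{proof}
Fix $0<\eta<1/4$. Constants in this proof may depend on $\eta$. Extend $D$ to arrays on $\mathbb Z^2$ by the same formula. Restriction to $[m]^2$ does not increase it.

\emph{One spike.} For $1\le n\le\ell/\eta$, take $U$ from Lemma \ref{adi} with $\xi_0=m^{\eta-1}$ and $a=(1-2\eta)\ell/n\ge\eta/2$. Then all $\xi_j$ lie in $[m^{\eta-1},m^{-\eta}]$. The coefficients of $U$ have absolute sum $O(\ell^2)$, and $U(0,0)$ is bounded below.

Average $U(x/\sqrt{\rho_1},y/\sqrt{\rho_2})$ over the unit squares centred at the points of $\mathbb Z^2$. The average at the origin is $U(0,0)+O(\ell^2m^{-\eta})$. Divide by this number to obtain an array $V^{(n)}$. It has rank at most $n$, equals $1$ at the origin, and satisfies
\begin{equation}\label{decay}
|V^{(n)}(i,j)|=O(\ell^2)\exp\big(-c_1m^{\eta-1}(|i|+|j|)\big)
\end{equation}
for some $c_1>0$.

By Jensen's inequality, the two difference terms of $D$ for the averaged array sum to at most $\rho\int|\nabla U|^2$. By (\ref{decay}), the ridge term is $O(\ell^4m^{-2\eta})=o(1/\ell)$. Lemma \ref{adi} and (\ref{Thetabd}) now give, uniformly in $n$,
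\begin{equation}\label{spike}
D(V^{(n)})\le\frac{2\rho+o(1)}{\Theta(n,(1-2\eta)\ell)} .
\end{equation}

\emph{Allocation of the rank.} Put $n_l=\lfloor\min\{(1-\eta)r_l+\eta r/p,\ \ell/\eta\}\rfloor$. For large $m$ we have $n_l\ge1$ and $\sum_ln_l\le r$. Moreover $n_l\ge(1-2\eta)\min\{r_l,\ell/\eta\}$. By (\ref{Theta}) and (\ref{Thetabd}),
\begin{equation}\label{alloc}
\Theta(n_l,(1-2\eta)\ell)\ge\frac{1-2\eta}{s(\pi^2/\eta)}\,\Theta(r_l,\ell).
\end{equation}

\emph{Assembly.} Take a singular value decomposition $M=\sum_l\sigma_l\alpha_l\beta_l^*$, real if $M$ is real, and set
\[
Z_{ij}=\sum_{l=1}^p\sigma_l\sum_{e,f=1}^p\alpha_l(e)\overline{\beta_l(f)}\;V^{(n_l)}(i-i_e,j-j_f).
\]
The sums over $e$ and $f$ factor for each rank-one part of $V^{(n_l)}$. So the $l$th term has rank at most $n_l$, and $\rank Z\le r$.

By (\ref{decay}), a spike is smaller than any power of $1/m$ at the other sites. This gives the estimate for $Z_{IJ}$. The cross terms in $D$ between different sites are equally small. By orthonormality of the singular vectors, the remaining terms, computed on $\mathbb Z^2$, sum to $\sum_l\sigma_l^2D(V^{(n_l)})$. Apply (\ref{spike}) and (\ref{alloc}), and let $\eta$ tend to $0$ sufficiently slowly.
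\end{proof}

\section{The optimal value and the minimizers}

\subsection{The optimal value}

Let $\mathcal M\in\mathbb R^{p\times p\times m_3}$ satisfy $P_\Omega(\mathcal M)=\mathcal G$. Apply Proposition \ref{upper} to its Fourier slices, with allocations $r_{kl}$ and with conjugate choices for conjugate slices. This gives a real tensor $\mathcal Z$ of tubal rank at most $r$.

Obtain $\mathcal W$ from $\mathcal Z$ by correcting the observed entries. Since $\sqrt{f_0}$ is a norm, the correction changes $\sqrt{f_0}$ by $O(\|\mathcal M\|_F/m)$. This is negligible by (\ref{Thetabd}). Hence
\begin{equation}\label{ub}
f_{0*}\le\frac{\rho+o(1)}{m_3}\sum_{k,l}\frac{\sigma_l(\tilde M_k)^2}{\Theta(r_{kl},\ell)} .
\end{equation}
By uniformity, zero singular values may be given no rank. Taking $\mathcal M=\mathcal G$ and $r_{kl}=r/p$ shows that $f_{0*}\to0$. By (\ref{split}), every minimizer therefore satisfies
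\begin{equation}\label{fit}
\|\mathcal W_{IJ}-\Lambda(\mathcal Z)\|_F\to0,\qquad\langle\Lambda(\mathcal Z),\mathcal G\rangle\to\|\mathcal G\|_F^2 .
\end{equation}
Here and in the next subsection, $E$ and $\Lambda$ refer to case (b).

\begin{definition}
The data are \emph{$d$-flat} if every nonzero $\tilde G_k$ has exactly $d$ nonzero singular values and these are equal. The common value may depend on $k$.
\end{definition}

The $1$-flat data are those of tubal rank one. They include all data observed within one day or within one time slot. Values $\pm g$ observed for one origin-destination pair, at $d$ sites in distinct rows and columns, are $d$-flat.

\begin{theorem}\label{exact}
In the setting of Section \ref{setting}, if $\mathcal G$ is $d$-flat, then
\[
f_{0*}=(1+o(1))\,\rho\,\|\mathcal G\|_F^2\;\frac dr\;\vartheta\big(m^{-d/r}\big)^2 .
\]
\end{theorem}

\begin{proof}
The stated main term is $\rho\|\mathcal G\|_F^2/\Theta(r/d,\ell)$. The upper bound is (\ref{ub}) with $\mathcal M=\mathcal G$ and $r_{kl}=r/d$ for $l\le d$.

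For the lower bound, take a minimizer. Inequality (\ref{layers}) with $F=\tilde G_k$ reads
\[
|\langle\Lambda(\tilde Z_k),\tilde G_k\rangle|^2\le(1+o(1))\frac{E(\tilde Z_k)}{2\rho}\,\|\tilde G_k\|_F^2\,\Theta(r/d,\ell).
\]
Take square roots, average over $k$, and use the Cauchy--Schwarz inequality. With (\ref{split}) and (\ref{fit}) we obtain
\[
\|\mathcal G\|_F^4\le(1+o(1))\,\rho^{-1}f_{0*}\,\|\mathcal G\|_F^2\,\Theta(r/d,\ell).\qedhere
\]
\end{proof}

For arbitrary data, consider the convex program
\[
\Delta_\kappa=\min\Big\{\frac1{m_3}\sum_k\|\tilde M_k\|_{(\kappa)}^2:\ \mathcal M\in\mathbb R^{p\times p\times m_3},\ P_\Omega(\mathcal M)=\mathcal G\Big\}.
\]

\begin{theorem}\label{general}
In the setting of Section \ref{setting}, with $\kappa=\pi r/\log m$,
\[
1-o(1)\ \le\ \frac{f_{0*}\log m}{\pi\rho\,\Delta_\kappa}\ \le\ \vartheta(e^{-\pi})^2+o(1).
\]
Neither constant can be improved. Moreover:

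(1) if $r/\log m\to0$, then $rf_{0*}\to\rho\min\{m_3^{-1}\sum_k\|\tilde M_k\|_*^2:\ P_\Omega(\mathcal M)=\mathcal G\}$;

(2) if $r/\log m\to\infty$, then $f_{0*}\log m\to\pi\rho\|\mathcal G\|_F^2$.
\end{theorem}

\begin{proof}
For a minimizer, (\ref{split}) and (\ref{kbound}) give
\[
f_{0*}\ge(1-o(1))\frac{\pi\rho}{\ell m_3}\sum_k\|\Lambda(\tilde Z_k)\|_{(\kappa)}^2 .
\]
The tensor $\mathcal W_{IJ}$ is feasible for $\Delta_\kappa$, and its Frobenius norm is at least $\|\mathcal G\|_F>0$. By (\ref{fit}) and (\ref{equiv}), replacing $\Lambda(\mathcal Z)$ by $\mathcal W_{IJ}$ changes the right side by a factor $1+o(1)$. This proves the lower bound.

For the upper bound, take $\mathcal M$ optimal for $\Delta_\kappa$. Take numbers $t_{kl}$ approaching the infimum that defines $\|\tilde M_k\|_{(\kappa)}$, and put $r_{kl}=t_{kl}\ell/\pi$. Then $\sum_lr_{kl}\le r$ and
\[
\frac1{\Theta(r_{kl},\ell)}=\frac{\pi\,s(\pi/t_{kl})}{\ell\,t_{kl}}\le\frac{\pi}{\ell\,t_{kl}}\;s\Big(\frac{\pi}{\min\{1,\kappa\}}\Big).
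\]
The last factor is at most $s(\pi)=\vartheta(e^{-\pi})^2$, and it tends to $1$ if $\kappa\to0$. So (\ref{ub}) gives the upper bound and (1).

If $\kappa\to\infty$, then eventually $\Delta_\kappa=\|\mathcal G\|_F^2$. Use (\ref{ub}) with $\mathcal M=\mathcal G$ and $r_{kl}=r/p$. Since $\Theta(r/p,\ell)\sim\ell/\pi$, this proves (2).

The ratio in the theorem tends to $1$ in cases (1) and (2). For $1$-flat data with $\kappa\to1$ we have $\Delta_\kappa\to\|\mathcal G\|_F^2$, and the ratio tends to $s(\pi)$ by Theorem \ref{exact}.
\end{proof}

\begin{remark}
Part (2) includes $r=m$, where the rank is unconstrained. By Theorem \ref{exact} and (\ref{Theta}), for $d$-flat data the rank bound multiplies the unconstrained minimum by $(1+o(1))\,\vartheta(e^{-\pi^2r/(d\log m)})^2$. Also, $f_{0*}\to0$ forces the mean square of $\mathcal W$ to tend to zero, so in this regime the minimizers do consist of spikes.
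\end{remark}

\subsection{Geometric spacing of the frequencies}

\begin{theorem}\label{crystal}
In the setting of Section \ref{setting}, suppose that $\mathcal G$ has tubal rank one and $r/\log m\to\theta\in(0,\infty)$. Take any minimizers of (\ref{problem}) and any $k$ with $\tilde G_k\ne0$. Let $\lambda_1\le\dots\le\lambda_n$ be the Ritz values of $H^\top H+m^{-2}I_m$ on the column space of $\tilde Z_k$. Then $n/r\to1$ and
\[
\frac1r\sum_{j=1}^{n-1}\Big|\log\frac{\lambda_{j+1}}{\lambda_j}-\frac2\theta\Big|\ \to\ 0 .
\]
\end{theorem}

\begin{proof}
For each nonzero $\tilde G_k$, let $\Pi_k$ project onto its range. Let $w_k$ be the number $w$ of Proposition \ref{packing} for $\tilde Z_k$ and $\Pi_k$. Repeat the lower bound in Theorem \ref{exact} with (\ref{load}) in place of (\ref{layers}), and insert the known value of $f_{0*}$. This gives
\[
\frac1{m_3}\sum_{k:\,\tilde G_k\ne0}\|\tilde G_k\|_F^2\,w_k\ge(1-o(1))\|\mathcal G\|_F^2\,\Theta(r,\ell).
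\]
Each $w_k$ is at most $(1+o(1))\Theta(r,\ell)$. Hence every $w_k\sim\Theta(r,\ell)\sim r/s(a)$, where $a=1/\theta$.

Fix $k$ and use the notation (\ref{points}). Put $\omega_j=r\|\Pi_kz_j\|^2/w_k$, so that $\sum_j\omega_j=r$. Let $P_m$ be the measure that gives mass $\omega_j\omega_l/r$ to $x_j-x_l$ for each pair $(j,l)$. By (\ref{pair}),
\[
\limsup\int\sech x\,dP_m\le s(a).
\]
Apply Lemma \ref{circle} to a Gaussian, with $d=1$ and with $T,N$ as in Proposition \ref{packing}. The periodization error is $O(re^{-\sqrt\ell})=o(1)$, so
\begin{equation}\label{gauss}
\liminf\int e^{-tx^2}dP_m\ge\sum_{j\in\mathbb Z}e^{-t(ja)^2}\qquad(t>0).
\end{equation}

The measures $P_m$ are locally bounded. Let $P$ be any vague limit point. Then $\int\sech x\,dP\le s(a)$. Since $e^{-tx^2}\cosh x\to0$ at infinity, the Gaussian integrals converge along the subsequence, so $P$ obeys the bound (\ref{gauss}).

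Averaging this bound over $t=\tau$ as in (\ref{mix}) gives $\int\sech x\,dP\ge s(a)$. Thus it is an equality for almost every value of $\tau$, and by analyticity for all $t>0$. Since $P$ is even, uniqueness of Laplace transforms shows that $P$ is the counting measure of $a\mathbb Z$.

It follows that $P_m([-a+\varepsilon,a-\varepsilon])\to1$ for $0<\varepsilon<a$. The pairs $j=l$ alone contribute $r^{-1}\sum_j\omega_j^2\ge r/n\ge1$. Therefore
\[
\frac nr\to1,\qquad\frac1r\sum_j(\omega_j-1)^2\to0,\qquad
\frac1r\sum_{j\ne l,\ |x_j-x_l|\le a-\varepsilon}\omega_j\omega_l\to0 .
\]
So all but $o(r)$ weights exceed $1/2$, and all but $o(r)$ gaps $x_{j+1}-x_j$ exceed $a-\varepsilon$. The gaps sum to at most $\ell+O(1)=ra+o(r)$. Hence
\[
\sum_j|x_{j+1}-x_j-a|\le2\varepsilon r+o(r).
\]

Finally, $\lambda_j$ is an affine function of $\xi_j^2$ and is comparable with it. The sequence $\log\lambda_j-2x_j$ is therefore monotone and bounded, so its total variation is $O(1)$. Letting $\varepsilon\to0$ completes the proof.
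\end{proof}

\subsection{Low-rank approximation of the Green function}

Take $p=1$ and write $(i,j)=(i_1,j_1)$. The Green function $\Gamma$ solves
\[
\mu\Gamma+\rho_1L\Gamma+\rho_2\Gamma L={\bf e}_i{\bf e}_j^\top ,
\]
where ${\bf e}_i,{\bf e}_j$ are coordinate vectors.

\begin{theorem}\label{green}
In the setting of Section \ref{setting} with $p=1$, and with $Z$ ranging over real matrices,
\[
R(r):=\max_{1\le\rank Z\le r}\frac{Z_{ij}^2}{D(Z)}=(1+o(1))\,\frac{r}{2\rho\,\vartheta(m^{-1/r})^2},
\]
and
\[
\min_{\rank Z\le r}\frac{D(\Gamma-Z)}{D(\Gamma)}=1-\vartheta\big(e^{-\pi^2r/\log m}\big)^{-2}+o(1).
\]
\end{theorem}

\begin{proof}
Proposition \ref{lower} in case (a) and Proposition \ref{upper} give $R(r)\sim\Theta(r,\ell)/(2\rho)$, which is the first formula.

We have $D(\Gamma-Z)=D(\Gamma)-2Z_{ij}+D(Z)$. Optimizing over scalar multiples of $Z$ shows that its minimum over rank at most $r$ is $D(\Gamma)-R(r)$. In particular $D(\Gamma)=R(m)\sim\ell/(2\pi\rho)$. The second form of (\ref{Theta}) gives the result.
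\end{proof}

\begin{remark}
For a Sylvester equation with symmetric coefficients whose spectra lie in $[\alpha,\beta]\subset(0,\infty)$, optimal ADI shifts reduce every error coefficient by a Zolotarev number. This number is at most $4\exp(-\pi^2r/\log(4\beta/\alpha))$ \cite{BT}. Here $\beta/\alpha$ has order $m^2$. For $r/\log m\to\theta$, that estimate bounds the limiting squared relative error by $16e^{-\pi^2\theta}$. Theorem \ref{green} gives the exact limit for every $\theta$, which is $4e^{-\pi^2\theta}+O(e^{-2\pi^2\theta})$ for large $\theta$.
\end{remark}

\section{Conclusion}

For finitely many separated interior observations on a fine grid, the effect of the rank bound in (\ref{model}) changes at $r$ of order $\log m$. For flat data the whole transition is given by a theta function. The reason is that the frequencies in the column space of a low-rank matrix repel one another on a logarithmic scale, and equal spacing minimizes their energy.

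One case is not settled exactly. When $r$ has order $\log m$ and the data are not flat, we determine the minimum only within the factor $1.180\ldots$ of Theorem \ref{general}. We conjecture that (\ref{ub}), optimized over $\mathcal M$ and the $r_{kl}$, is asymptotically sharp. A proof would need a version of Lemma \ref{circle} with a different spacing in each singular direction. Our results concern global minimizers, and we do not know whether the alternating algorithm of \cite{LYQX} reaches them.

\end{document}
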